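# A Tight Bound on the Recurrence of the Optimal Partition in Uncapacitated Generalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the matrix of a linear program moves along a line, the parameter values that admit an optimal solution need not form an interval, and an optimal partition that has been lost can return. We determine how often this can happen when each activity has at most one input and at most one output and the right-hand side is non-negative. With at most $n$ rows and $n$ columns and a change direction of rank at most $r$, where $2\le r\le n$, the worst-case number of intervals is $2^{\Theta(\log^2 n\,\log r)}$. This holds both for the admissible values and for the values having one given optimal partition. For unrestricted rank the number is $2^{\Theta(\log^3 n)}$, which exceeds the $2^{\Theta(\log^2 n)}$ known for parametric and time-dependent shortest paths. The bound $2^{\Theta(\log^3 n)}$ is also tight for the solvability of $n$ inequalities, with two variables each, whose data are affine in one parameter.

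**Keywords:** linear programming, sensitivity analysis, optimal partition, generalized networks, two variables per inequality, parametric complexity.

## 1 Introduction

We study the dual pair

$$\min\{cx : x\ge 0,\ (A+\theta\,\delta A)x\ge b\}\qquad \max\{yb : y\ge 0,\ y(A+\theta\,\delta A)\le c\},$$

in which the scalar $\theta$ moves the matrix in a fixed direction $\delta A$. Rows represent goods, and columns represent activities. A negative entry of a column is an *input* of the activity. A positive entry is an *output*, and its size is the *yield*. Logarithms are to base 2.

If only $b$ and $c$ move, each optimal partition holds on a single interval (see [1]). Greenberg [9] took up the matrix case. He derived ranges on which the partition is invariant, chiefly for directions of rank one. He also gave an example in which the values $\theta\ge0$ that admit an optimal solution form two separate intervals. Later work has addressed the computation of invariancy intervals [13] and has shown that optimizing the objective value over $\theta$ is NP-hard for general matrices [2].

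The application in [9] is to the yields of a small electricity model. Apart from one capacity row, each of its activities buys a good or turns one good into another. We ask how many intervals are possible in uncapacitated models of this kind. The answer limits how far a conclusion such as "this activity is unused in every optimal solution" can be extended from a range around $\theta=0$ to a report on all $\theta$.

The closest earlier results concern paths in networks. When all yields are 1 and the costs move, the problem is that of parametric shortest paths. Its worst-case number of breakpoints is $2^{\Theta(\log^2 n)}$, by Gusfield's upper bound [10] and Carstensen's lower bound [3] (see also [15]). The order is the same for planar graphs and for costs that are polynomials of fixed degree [6]. When the yields are arbitrary but fixed, and the price of one raw material moves, the problem is that of time-dependent shortest paths. The answer is again $2^{\Theta(\log^2 n)}$, as shown by Foschini, Hershberger and Suri [5] (see also [7]).

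We show that moving yields break this pattern. A direction of rank $r\ge2$ can make one optimal partition return $2^{\Omega(\log^2 n\log r)}$ times, and it can split the admissible values into as many intervals. A matching upper bound holds for all changes of the partition in these models.

Section 2 fixes the terms. Section 3 adapts the classical shortest path construction to our needs. Section 4 proves the lower bound, which is the main new result. Section 5 proves the upper bound and draws consequences for systems with two variables per inequality. Section 6 gives a small numerical example.

## 2 Technical Background

Write $A(\theta)=A+\theta\,\delta A$. Let $s=A(\theta)x-b$ be the surplus vector, $d=c-yA(\theta)$ the vector of reduced costs, and $\sigma(\cdot)$ the support of a non-negative vector. Call $\theta$ *admissible* if the linear program has an optimal solution. In that case it has a strictly complementary one [8], whose supports form the *optimal partition*. This partition is determined by which of the inequalities $y_i\ge0$ and $d_j\ge 0$ are strict at some dual optimum.

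Let $I$ be an interval with nonempty interior. The data form a *conversion model on $I$* if

- $b\ge0$, and
- for every $\theta\in I$, each column of $A(\theta)$ has at most one positive entry and at most one negative entry.

The model has *size $n$* if it has at most $n$ rows and at most $n$ columns. A *regime* is a maximal subinterval of $I$, possibly a single point, on which either no value is admissible, or all values are admissible and have the same optimal partition.

For fixed $\theta$, regard the goods as nodes. An activity $j$ with input $u$ and output $v$ is an arc $e=(u,v)$, and its dual inequality is

$$y_v\le f_e(y_u),\qquad f_e(p)=\gamma_e p+\beta_e,\qquad \gamma_e=-\frac{A_{uj}(\theta)}{A_{vj}(\theta)}>0,\qquad \beta_e=\frac{c_j}{A_{vj}(\theta)}. \tag{1}$$

With one unit of input and yield $a$, this reads $f_e(p)=(p+c_j)/a$. An activity with only an output is a *purchase*, and it puts an upper bound on a price. An activity with only an input is a *sale*, and it puts a lower bound on a price. We count the conditions $y_v\ge0$ among the lower bounds.

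For a walk $W$ from $u$ to $v$, let $f_W(p)=\gamma_Wp+\beta_W$ be the composition of its arc functions. The empty walk gives the identity. Every dual feasible $y$ satisfies $y_v\le f_W(y_u)$.

Rank one cannot produce many admissible intervals in any linear program. If $\delta A=\pi\otimes\kappa$, the primal is feasible exactly when the convex set

$$\{(\kappa x,t): x\ge0,\ Ax+t\pi\ge b\}\subseteq\mathbb R^2$$

meets the line of slope $\theta$ through the origin. If the set contains the origin, every $\theta$ qualifies. Otherwise its parts in the open left and right half-planes contribute at most one interval each. The dual behaves in the same way, so the admissible values form at most three intervals. This is why our lower bound starts at rank two.

## 3 Shortest Paths

Throughout Sections 3 and 4, a *network* is an acyclic directed graph with a source and a sink, in which every node lies on a source-sink path. Parallel arcs are allowed. If each arc $e$ has length $\lambda_et+\mu_e$, let $L(t)$ denote the length of a shortest source-sink path.

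We need $L$ to have many linear pieces that are all tangent to one parabola. The graph below uses the three-copy recursion of Mulmuley and Shah [15], which simplifies Carstensen's construction [3]. We choose the lengths so that the tangency is exact.

**Lemma 1** *For every integer $k\ge1$ there is a network $H$ with at most $k\,12^k$ arcs, whose lengths are affine in $t$, and a set $Z$ of $2^{k^2}$ numbers such that, for each $z\in Z$,*

$$t^2+L(t)=(t-z)^2\quad\text{for all $t$ in a neighborhood of $z$.}$$

**Proof:** Put $w=2^k$ and $B=k(w-1)$. Call $0,\dots,B$ *positions* and $0,\dots,w-1$ *digits*. For a string $\omega$ of digits, let $|\omega|$ be their sum.

We build acyclic graphs $H_0,\dots,H_k$. Each has one entry node and one exit node for every position. No arc enters an entry or leaves an exit. A *route* is a path from an entry to an exit. The arc lengths are polynomials in $t$ and an auxiliary variable $\eta$.

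The graph $H_q$ comes with distinct numbers $z_\omega$, one for each string $\omega$ of $q$ digits. Whenever $i+|\omega|\le B$, it has one designated route from entry $i$ to exit $i+|\omega|$, called an *$\omega$-route*. We maintain three properties.

- (a) Each arc length is either affine in $t$, or $t^2$ plus an affine function of $t$. Every route has exactly $3^q$ arcs of the second kind.
- (b) The $\omega$-route from entry $i$ has length $3^q(t-z_\omega-\eta i)^2$.
- (c) At $(t,\eta)=(z_\omega,0)$, every route that is not an $\omega$-route has positive length.

In $H_0$, join entry $i$ to exit $i$ by an arc of length $(t-\eta i)^2$. The empty string has $z_\omega=0$, and all routes are designated for it.

To form $H_{q+1}$, take a constant $\varepsilon>0$, to be chosen below, and put $\alpha=\frac32(\eta-\varepsilon)$. Use three copies of $H_q$. Replace $\eta$ by $\alpha$ in the first two copies and by $3\varepsilon$ in the third. Reverse the arcs of the second copy, and identify its exits with those of the first, position by position. For each position $i$ and digit $g$ with $i+g\le B$, add a *link* from entry $i$ of the second copy to entry $i+g$ of the third, with length

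$$-2\cdot3^{q-1}\bigl(3\varepsilon(i+g)-\alpha i\bigr)^2 .$$

The new entries are those of the first copy, and the new exits are those of the third. A new route consists of a route, a reversed route, a link and a route, so (a) holds.

The $(\omega,g)$-route from $i$ follows an $\omega$-route to position $i+|\omega|$ and a reversed $\omega$-route back to $i$. It then takes the link to $i+g$ and an $\omega$-route to $i+g+|\omega|$. Apply the identity

$$2(X-X_1)^2+(X-X_2)^2-\tfrac23(X_2-X_1)^2=3\Bigl(X-\tfrac{2X_1+X_2}{3}\Bigr)^2$$

with $X=t-z_\omega$, $X_1=\alpha i$ and $X_2=3\varepsilon(i+g)$. It shows that this route has length

$$3^{q+1}(t-z_\omega-\varepsilon g-\eta i)^2 .$$

Thus (b) holds with $z_{(\omega,g)}=z_\omega+\varepsilon g$. These numbers are distinct if $\varepsilon$ is small.

For (c), evaluate a route at $(t,\eta)=(z_\omega+\varepsilon g,0)$. If its parts in all three copies are $\omega$-routes, it is an $(\omega,g')$-route for some $g'$. Its length is then $3^{q+1}\varepsilon^2(g-g')^2$, which is positive unless $g'=g$. Otherwise, let $\varepsilon\to0$. The length of the route tends to the sum of the lengths of its three parts in $H_q$ at $(z_\omega,0)$. These are non-negative, and at least one is positive. There are finitely many routes and strings, so one small $\varepsilon$ gives (c) for all of them.

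In $H_k$, set $\eta=0$, keep only the arcs on routes from entry 0, and merge the exits into a sink. Since $|\omega|\le B$, every string has an $\omega$-route from entry 0. Delete the terms $t^2$ from the arc lengths, and divide the lengths by $3^k$. By (a), (b), (c) and continuity, the resulting network has the stated property, with $Z=\{z_\omega\}$ and $|Z|=w^k=2^{k^2}$. Its number of arcs is at most

$$3^k(B+1)+\tfrac12(3^k-1)\,w(B+1)\le 3^k k w^2=k\,12^k. \qquad\square$$

We now fix $k$, $H$ and $Z$. Let $N$ be the number of arcs of $H$, and put

$$S=|Z|=2^{k^2},\qquad \varphi(t)=t^2+L(t).$$

Suppose the arcs of a network carry increasing functions. Given a price $p$ at the source, assign to every other node the least price delivered by its entering arcs. The price at the sink, as a function of $p$, is the *transfer function*. It is the minimum of the compositions along source-sink paths. Placing networks in series composes their transfer functions.

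For large $K$, the *bridge* $\chi_K$ is the transfer function of $H$ when arc $e$ carries

$$p\mapsto(1+\lambda_e/K)\,p+\mu_e .$$

A bridge has no parameter, but it can read one from the price it receives. This device is essentially the reduction from parametric to time-dependent shortest paths in [5].

**Lemma 2** *As $K\to\infty$, uniformly for $(t,p)$ in a bounded set,*

$$\chi_K(Kt+p)=Kt+p+L(t)+O(1/K).$$

**Proof:** Arc $e$ sends $Kt+p$ to $Kt+(p+\lambda_et+\mu_e)+\lambda_ep/K$. Apply this along each of the finitely many paths, and take the minimum. □

## 4 Partition Recurrence

We first work with an idealized object. A *scheme* is a network whose arcs are of two kinds:

- a *fixed arc* carries $p\mapsto\gamma p+\beta$, with constants $\gamma>0$ and $\beta$;
- a *probe* carries $p\mapsto p+\varphi(t)$, where $t$ is a nonconstant affine function of $\theta$.

Write $G(\theta,p)$ for the transfer function. We may substitute a nonconstant affine function for $\theta$ without adding arcs. We may also apply increasing affine maps to the input and output prices by adding two fixed arcs.

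A number $\zeta$ is an *$\varepsilon$-well* of the scheme if

$$|G(\zeta+t,p)-p-t^2|\le\varepsilon\qquad\text{for all } |t|\le1,\ |p|\le1 .$$

Its *window* is $[\zeta-1,\zeta+1]$.

The idea of the next lemma is that all the wells of a scheme look alike. On the rising side of each well, the output sweeps the same range of prices, so a single bridge can respond in every one of them. A second copy of the scheme, shifted to the falling side, then cancels the sweep. What remains is a small copy of $\varphi$ inside every well. Doubling the number of probes therefore multiplies the number of wells by $S$.

**Lemma 3** *For every integer $\ell\ge1$ and every $\varepsilon\in(0,1)$, there is a scheme with $2^{\ell-1}$ probes and $2^{\ell-1}(N+8)-(N+6)$ fixed arcs that has $S^\ell$ $\varepsilon$-wells with disjoint windows.*

**Proof:** By Lemma 1, choose $h\in(0,1]$ so that the intervals $[z-h,z+h]$, $z\in Z$, are disjoint and $\varphi(z+t)=t^2$ for $|t|\le h$. Put $R=1+\max_{z\in Z}|z|$ and $Q=[-R,R]\times[-1,1]$.

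Suppose a scheme $F$ and numbers $\xi_1,\dots,\xi_T$ satisfy

$$|F(\xi_i+t,p)-p-\varphi(t)|\le\varepsilon h^2\qquad\text{for all }(t,p)\in Q\text{ and all } i, \tag{2}$$

and the intervals $[\xi_i-R,\xi_i+R]$ are disjoint. Then the scheme

$$h^{-2}F(h\theta,h^2p) \tag{3}$$

has $\varepsilon$-wells at the $TS$ points $(\xi_i+z)/h$, and their windows are disjoint. Taking $F$ to be the single probe $p+\varphi(\theta)$, with $T=1$ and $\xi_1=0$, proves the case $\ell=1$.

Assume the lemma for $\ell$, and let $\varepsilon$ be given. We choose constants $K$, $\Lambda$ and $\varepsilon'$, in that order.

Put $P_\pm(t,p)=p+\frac12t^2\pm Kt$. By Lemma 2,

$$P_-\bigl(t,\chi_K(P_+(t,p))\bigr)=p+\varphi(t)+O(1/K)\qquad\text{on }Q. \tag{4}$$

Fix $K$ so that the error in (4) is at most $\varepsilon h^2/2$. Let $C$ be a Lipschitz constant of the piecewise linear function $\chi_K$. Next fix $\Lambda\ge R+K$ such that

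$$\Lambda^2/2\ \ge\ 1+\max_{(t,p)\in Q}|\chi_K(P_+(t,p))| .$$

Finally, choose $\varepsilon'>0$ with $(C+1)\Lambda^2\varepsilon'\le\varepsilon h^2$.

By induction, take a scheme $G$ with $\varepsilon'$-wells $\zeta_1,\dots,\zeta_T$, where $T=S^\ell$. Define

$$G_\pm(\theta,p)=\frac{\Lambda^2}{2}\,G\Bigl(\frac{\theta\pm K}{\Lambda},\frac{2p}{\Lambda^2}\Bigr)-\frac{K^2}{2},\qquad \xi_i=\Lambda\zeta_i .$$

Since $P_\pm(t,p)=p+\frac12(t\pm K)^2-\frac12K^2$, the definition of a well gives

$$|G_\pm(\xi_i+t,p)-P_\pm(t,p)|\le\Lambda^2\varepsilon'/2\qquad\text{for }|t|\le R,\ |p|\le\Lambda^2/2. \tag{5}$$

Place $G_+$, the bridge and $G_-$ in series:

$$F(\theta,p)=G_-\bigl(\theta,\chi_K(G_+(\theta,p))\bigr).$$

Let $\theta=\xi_i+t$ with $(t,p)\in Q$. By (5), the price leaving the bridge differs from $\chi_K(P_+(t,p))$ by at most $C\Lambda^2\varepsilon'/2\le1$. Its absolute value is therefore at most $\Lambda^2/2$, so (5) also applies to $G_-$. Hence $F$ differs from the left side of (4) by at most $(C+1)\Lambda^2\varepsilon'/2\le\varepsilon h^2/2$. This proves (2).

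The intervals $[\xi_i-R,\xi_i+R]$ lie in the disjoint intervals $\Lambda[\zeta_i-1,\zeta_i+1]$. Thus (3) has $S^{\ell+1}$ wells of the required kind. The number of probes has doubled. If $G$ has $E$ fixed arcs, the new scheme has $2(E+2)+N+2$, which agrees with the stated count. □

It remains to realize each probe by two changing yields, and to make all costs positive.

**Theorem 1** *Let $k,\ell\ge1$ be integers, and put $T=2^{\ell k^2}$. There is a conversion model on $[0,1]$ of size $2^{\ell+5k}$, with positive costs and a demand for one good, in which $\delta A$ has $2^\ell$ nonzero entries. The changed coefficients are yields, and they stay in $[0.99,1.01]$. Moreover, there are points $0=\theta_0<\theta_1<\dots<\theta_{2T}=1$ and a purchase activity with the following properties.*

1. *Every $\theta\in[0,1]$ is admissible. The optimal partition is the same at $\theta_0,\theta_2,\dots,\theta_{2T}$, where this purchase is the only activity used. At $\theta_1,\theta_3,\dots,\theta_{2T-1}$ it is unused in every optimal solution.*
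2. *If this purchase is replaced by a sale at the same price, then $\theta_0,\theta_2,\dots,\theta_{2T}$ are admissible and $\theta_1,\theta_3,\dots,\theta_{2T-1}$ are not.*

**Proof:** Take the scheme of Lemma 3 with $\varepsilon=1/8$, and give its source the price 0. Let $\theta_0$ be the left end of the first window. Let $\theta_{2i-1}$ and $\theta_{2i}$ be the center and the right end of the $i$-th window. Rescale the parameter so that $\theta_0=0$ and $\theta_{2T}=1$. The sink price is at most $1/8$ at the odd points and at least $7/8$ at the even points.

*Replacing the probes.* Replace a probe $p\mapsto p+\varphi(t)$ by an arc, a bridge and an arc in series:

$$p\mapsto\frac{p+Kt}{1-t/K},\qquad p\mapsto\chi_K(p),\qquad p\mapsto\frac{p-Kt}{1+t/K'}. \tag{6}$$

Here $K'\ge K$, and each probe has its own pair $K,K'$. For bounded $(t,p)$, the first map gives $Kt+p+t^2+O(1/K)$. By Lemma 2, the bridge then gives $Kt+p+\varphi(t)+O(1/K)$. The last map gives $p+\varphi(t)+O(1/K)$, uniformly in $K'\ge K$.

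Induction along a topological order now shows that the prices at the original nodes converge, uniformly on $[0,1]$, to their values in the scheme as the least of the constants $K$ tends to infinity. Hence there is a $K_0$ such that the following hold whenever every probe has $K'\ge K\ge K_0$:

- the bridges have positive slopes, and the denominators in (6) stay in $[0.99,1.01]$;
- the sink price is at most $1/4$ at the odd points and at least $3/4$ at the even points.

*Making the costs positive.* We add a constant $M_v>0$ to the price of each node $v$. The function of an arc $e=(u,v)$ then becomes $f_e(p-M_u)+M_v$. For the three kinds of arc this is as follows.

| Arc | Choice of $M_v$ | New function |
|---|---|---|
| $\gamma p+\beta$ | free | $\bigl(p+(\beta+M_v)/\gamma-M_u\bigr)\big/(1/\gamma)$ |
| first arc of (6) | $K^2$ | $(p+M_v-M_u)\big/(1-t/K)$ |
| last arc of (6) | $KK'$ | $(p+M_v-M_u)\big/(1+t/K')$ |

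Each has the form $(p+c_e)/a_e(\theta)$, with a constant cost $c_e$ and a positive yield $a_e(\theta)$ that is affine in $\theta$. In each case $c_e>0$ if $M_v$ is large enough once $M_u$ is fixed.

Give the source the shift 1, and visit the other original nodes $v$ in topological order. For each probe entering $v$, choose $K\ge K_0$ so large that its first arc has positive cost. Then choose the remaining shifts of its bridge in topological order, making those costs positive. Finally, choose $M_v$ so large that all arcs entering $v$ have positive cost and $K'=M_v/K\ge K$ for each entering probe.

*The linear program.* Use one good for each node. For each arc, use one activity with unit input, yield $a_e(\theta)$ and cost $c_e$. Let $M$ be the shift of the sink. Add a purchase of the source good at cost 1 and a purchase of the sink good at cost $M+\frac12$. Call the latter the *import*. Demand one unit of the sink good and none of the others.

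There are $2^\ell$ changing yields. The network has $2^\ell(N+5)-(N+6)$ arcs, and $N+5\le k\,12^k+5\le2^{5k}$. The model therefore has the stated size.

Let $\hat y(\theta)$ be the vector of shifted network prices, computed without the import. It is positive, and it satisfies every dual inequality except possibly that of the import. By induction along a topological order, every dual feasible $y$ satisfies $y\le\hat y(\theta)$.

The primal is feasible, and $y=0$ is dual feasible, so all of $[0,1]$ is admissible. At an odd point, $\hat y_{\rm sink}<M+\frac12$. The import then has positive reduced cost at every dual solution, so it is never used.

At an even point, put $\rho=(M+\frac12)/\hat y_{\rm sink}\in(0,1)$ and $y=\rho\hat y>0$. The import has reduced cost zero, and every other activity has $d_j\ge(1-\rho)c_j>0$. Together with the primal solution that imports one unit and does nothing else, this is a strictly complementary pair. Its supports are the same at all even points, which proves part 1.

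For part 2, the inequality of the import is replaced by $y_{\rm sink}\ge M+\frac12$. The primal remains feasible, since the demand can be met along any source-sink path. The dual is feasible exactly when $\hat y_{\rm sink}\ge M+\frac12$. This holds at the even points and fails at the odd ones. □

## 5 The Number of Regimes

We now show that the exponent in Theorem 1 has the right order. The argument uses repeated squaring of walks with removal of redundant ones, as in the parallel algorithm of Lueker, Megiddo and Ramachandran [11]. Following a parallel computation along a parameter line is the method of Megiddo [12] and Mulmuley [14].

Fix a conversion model of size $n\ge2$ with $\operatorname{rank}(\delta A)\le r$, where $1\le r\le n$. Each column of $A(\theta)$ has at most two entries that are not identically zero. After deleting at most $2n+2$ points from $I$, we may therefore work in an open interval $J$ on which every entry has constant sign. On $J$ the graph is fixed, and it may have cycles. The numbers $\gamma_e,\beta_e$ in (1) and the bounds on prices are quotients of affine functions of $\theta$, with no poles in $J$.

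Call an arc *varying* if its function depends on $\theta$. Call a walk *simple* if it repeats no node, except that it may end where it began. At most $r$ columns span the column space of $\delta A$, so $\delta A$ has at most $2r$ nonzero rows. Every varying arc meets one of these rows. Consequently, a simple walk has at most $4r$ varying arcs.

A set $\mathcal L$ of walks *dominates* a set $\mathcal W$ at $\theta$ if, for every $W\in\mathcal W$ and every real $p$, some $W'\in\mathcal L$ with the same ends has $f_{W'}(p)\le f_W(p)$.

**Lemma 4** *By deleting $2^{O(\log^2n\,\log 2r)}$ points, one can cut $J$ into open intervals with the following property. Each interval has a set $\mathcal L$ of $2^{O(\log^2 n)}$ walks that contains the empty walks and dominates the simple walks throughout that interval. Every walk in $\mathcal L$ has $O(r)$ varying arcs.*

**Proof:** Let $\mathcal L^2$ be the set of concatenations of two walks of $\mathcal L$. Since arc functions are increasing, $\mathcal L^2$ dominates $\mathcal W^2$ whenever $\mathcal L$ dominates $\mathcal W$.

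Suppose $\mathcal L$ has at most $U$ walks for each ordered pair of nodes, and fix $\theta$. For a pair that has such a walk, let $F_{uv}$ be the minimum of their functions. It is concave and increasing, with at most $U$ linear pieces. Each composition $F_{wv}\circ F_{uw}$ is concave with at most $2U$ pieces, so it is the minimum of at most $2U$ affine functions. The corresponding minimum for $\mathcal L^2$ is $\min_w F_{wv}\circ F_{uw}$, and it has at most $2nU$ pieces.

Keep one walk of $\mathcal L^2$ for each piece, breaking ties by a fixed order. The kept walks dominate $\mathcal L^2$. Call this operation a *round*.

The pieces correspond to the vertices of the lower convex hull of the points $(\gamma_W,\beta_W)$. The outcome of a round is therefore determined by the signs of

$$\gamma_W-\gamma_{W'},\qquad \beta_W-\beta_{W'},\qquad \det\begin{pmatrix}1&\gamma_W&\beta_W\\ 1&\gamma_{W'}&\beta_{W'}\\ 1&\gamma_{W''}&\beta_{W''}\end{pmatrix}\qquad (W,W',W''\in\mathcal L^2). \tag{7}$$

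Start with the empty walks and the arcs that do not vary, and perform $\lceil\log n\rceil$ rounds. The result does not depend on $\theta$. It dominates every walk of at most $n$ arcs that has no varying arc.

Now add the varying arcs, and perform $\lceil\log(8r+1)\rceil$ more rounds. A simple walk splits into at most $4r$ varying arcs and at most $4r+1$ stretches without them, so the final set dominates it. Add the empty walks at the end if they have been dropped.

There are $O(\log n)$ rounds in all, so every set has $2^{O(\log^2n)}$ walks. Each walk has $O(r)$ varying arcs. Thus the expressions (7) are $2^{O(\log^2n)}$ rational functions of degree $O(r)$, with no poles in $J$.

Before each round of the second stage, cut every current interval at the zeros of those expressions that do not vanish identically. The outcome of the round is constant on each new interval. This multiplies the number of intervals by $2^{O(\log^2n)}$, and it happens $O(\log 2r)$ times. □

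For a set $\mathcal R$ of numbers, or of functions of $\theta$, put

$$\mathcal R^*=\{f_W(p),\ f_W^{-1}(p): W\in\mathcal L,\ p\in\mathcal R\}\supseteq\mathcal R.$$

The next lemma is a form of the familiar description of such systems by paths and loops [16].

**Lemma 5** *Fix $\theta$, and let $\mathcal L$ be as in Lemma 4. Let $P\ne\emptyset$ be the dual polyhedron, possibly with additional lower bounds on prices. Suppose $\mathcal R$ contains the values of all upper and lower bounds defining $P$. Suppose it also contains $\beta_W/(1-\gamma_W)$ for each closed walk $W\in\mathcal L$ with $\gamma_W\ne1$. Then every finite minimum or maximum of a coordinate over $P$ belongs to $\mathcal R^*$.*

**Proof:** Let $y\in P$ minimize $y_v$. Call an arc or bound *tight* if it holds with equality at $y$. Let $V$ be the set of nodes reachable from $v$ along tight arcs. We claim that some $u\in V$ has a tight lower bound, or lies on a tight simple cycle $C$ with $\gamma_C\ne1$.

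Suppose not. For $u\in V$, let $g_u$ be the largest $\gamma_W$ over tight walks $W$ from $v$ to $u$. This is finite because removing a cycle from such a walk does not change $\gamma_W$. Put $g_u=0$ outside $V$. Every tight arc $e=(u,w)$ has $g_w\ge\gamma_eg_u$. Hence $y-\varepsilon g\in P$ for small $\varepsilon>0$, which contradicts the minimality of $y_v$. This proves the claim.

If $u$ has a tight lower bound, then $y_u\in\mathcal R$. In the other case, $f_C(p)<p$ for all $p$ on one side of $y_u$. By domination and finiteness, one closed walk $W\in\mathcal L$ at $u$ has $f_W(p)<p$ along a sequence $p\to y_u$. Feasibility gives $f_W(y_u)\ge y_u$. Thus $f_W$ fixes $y_u$ and is not the identity, so again $y_u\in\mathcal R$.

Take a tight simple path from $v$ to $u$. By domination, some $W\in\mathcal L$ from $v$ to $u$ has $f_W(y_v)\le y_u$, and feasibility forces equality. Therefore $y_v=f_W^{-1}(y_u)\in\mathcal R^*$.

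For a maximum, use upper bounds and the nodes from which $v$ is reachable along tight arcs. Let $g_u$ be the largest $1/\gamma_W$ over tight walks from $u$ to $v$, and consider $y+\varepsilon g$. The same argument gives $y_v=f_W(y_u)$ with $W\in\mathcal L$ and $y_u\in\mathcal R$. □

**Theorem 2** *A conversion model of size $n\ge2$ with $\operatorname{rank}(\delta A)\le r$, where $1\le r\le n$, has at most $2^{O(\log^2n\,\log 2r)}$ regimes.*

**Proof:** It suffices to cut each interval of Lemma 4 at $2^{O(\log^2n)}$ points so that each remaining open interval lies in one regime.

First cut at the isolated zeros of $1-\gamma_W$ for the closed walks $W\in\mathcal L$. Let $\mathcal R_0$ consist of the bounds on prices, including 0, and the functions $\beta_W/(1-\gamma_W)$ for those closed walks with $\gamma_W\not\equiv1$. Put

$$\mathcal R_1=\mathcal R_0^*,\qquad \mathcal R_2=\mathcal R_1^*,\qquad \mathcal R_3=\Bigl\{\tfrac{p+p'}2,\ p+1: p,p'\in\mathcal R_2\Bigr\},\qquad \mathcal R_4=\mathcal R_3^*.$$

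These sets are nested, and each consists of $2^{O(\log^2n)}$ rational functions of degree $O(r)$. Call a vector *listed* if all its coordinates belong to $\mathcal R_4$.

Cut further so that the difference of any two members of $\mathcal R_4$ has constant sign, and so does the slack of every dual inequality at every listed vector. An inequality involves at most two coordinates, so this takes only $O(rn|\mathcal R_4|^2)$ cuts. We show that these signs determine both admissibility and the optimal partition.

Fix $\theta$, and let $D$ be the dual polyhedron. By (1), it is closed under coordinatewise minimum and maximum, and it remains so when lower bounds are added. Any such nonempty polyhedron has a least element, since it lies in the non-negative orthant. Lemma 5 gives the following fact.

> (∗) If lower bounds from $\mathcal R_3$ are added to $D$ and the result is nonempty, its least element is listed.

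In particular, $D\ne\emptyset$ exactly when some listed vector is feasible. Suppose this is so. If $y_i$ is bounded above on $D$, its maximum $\bar y_i$ belongs to $\mathcal R_1$. By (∗), a feasible listed vector attains it. If $y_i$ is unbounded, (∗) gives a feasible listed vector with $y_i\ge1+\max\mathcal R_1$. The signs therefore determine which coordinates are bounded.

Since $b\ge0$ and $y\ge0$, the value $\theta$ is admissible exactly when $D\ne\emptyset$ and $y_i$ is bounded for all $i\in\sigma(b)$. In that case, closure under maximum shows that the dual optimal set is

$$D^*=\{y\in D: y_i\ge\bar y_i\text{ for all }i\in\sigma(b)\}.$$

Hence the signs also determine which listed vectors are optimal.

It remains to show that an inequality that is strict somewhere on $D^*$ is strict at an optimal listed vector. For an upper bound, or for the inequality of a zero column, use the least element of $D^*$.

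Any other inequality is a lower bound on some $y_u$ or belongs to an arc leaving some $u$. By Lemma 5, the finite ends of the projection of $D^*$ onto coordinate $u$ belong to $\mathcal R_2$. The lower end is finite, so some $p\in\mathcal R_3$ lies in the relative interior of this projection. There is a point $y^\circ$ in the relative interior of $D^*$ with $y^\circ_u=p$, and the inequality is strict there.

Let $y$ be the least element of $D^*\cap\{y_u\ge p\}$. It is listed by (∗), and it satisfies $y\le y^\circ$ and $y_u=p$. The slack at $y$ is therefore at least the slack at $y^\circ$, which is positive. □

The two bounds now meet.

**Theorem 3** *Let $n\ge2^{10}$ and $2\le r\le n$. Over all conversion models of size $n$ with $\operatorname{rank}(\delta A)\le r$, each of the following has maximum $2^{\Theta(\log^2n\,\log r)}$, with absolute constants in the exponent:*

1. *the number of regimes;*
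2. *the number of connected components of the set of admissible $\theta\in I$;*
3. *the number of connected components of the set of $\theta\in I$ having one given optimal partition.*

**Proof:** The first quantity bounds the other two, so Theorem 2 gives the upper bounds. For the lower bounds, apply Theorem 1 with

$$k=\lfloor\tfrac1{10}\log n\rfloor,\qquad \ell=\max\{1,\lfloor\tfrac12\log r\rfloor\}.$$

Then $2^{\ell+5k}\le n$ and $2^\ell\le r$. Also $k\ge\frac1{20}\log n$ and $\ell\ge\frac14\log r$. □

For the solvability of a system of inequalities, no assumption on signs is needed.

**Corollary 3.1** *Take $n$ weak linear inequalities, each involving at most two variables, whose coefficients and right-hand sides are affine in $\theta$. The worst-case number of components of the set of $\theta\in\mathbb R$ for which the system is solvable is $2^{\Theta(\log^3n)}$.*

**Proof:** The dual system in part 2 of Theorem 1, with $\ell=k$, gives the lower bound.

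For the upper bound, cut $\mathbb R$ into $O(n)$ intervals on which the coefficients have constant signs. On each open interval, use the standard doubling of variables [4]. Introduce $y_u^+$ and $y_u^-$, and replace $\alpha y_u+\alpha'y_v\le\beta$ by

$$|\alpha|\,y_u^{\operatorname{sgn}\alpha}-|\alpha'|\,y_v^{-\operatorname{sgn}\alpha'}\le\beta,\qquad |\alpha'|\,y_v^{\operatorname{sgn}\alpha'}-|\alpha|\,y_u^{-\operatorname{sgn}\alpha}\le\beta,$$

omitting zero terms. The substitutions $y^\pm=\pm y$ and $y=(y^+-y^-)/2$ show that solvability is unchanged.

Given finitely many solvable parameter values separated by unsolvable ones, choose a solution at each. Translate the variables so that these solutions are non-negative, and impose non-negativity. The chosen values remain solvable, and the separating values remain unsolvable.

The result is the dual of a conversion model of size $4n$ with $b=0$, except that $c$ is affine in $\theta$. The proof of Theorem 2 applies with $r=4n$. Indeed, the arc coefficients and bounds are still quotients of affine functions, and the limit on varying arcs in a simple walk now holds trivially. □

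The usual argument by counting components, as in [14], turns this into a lower bound on parallel sign tests.

**Corollary 3.2** *Suppose an algorithm decides the solvability of every system of $n$ inequalities with two variables each, using $q$ rounds of sign tests. In each round it chooses, from the earlier outcomes, at most $m$ polynomials of degree at most $m$ in the numerical data, where $m\ge2$, and learns their signs. It has no other access to those data. Then $q\log m=\Omega(\log^3n)$.*

**Proof:** Run the algorithm on a worst-case family from Corollary 3.1. Each round cuts each current parameter interval into at most $2m^2+1$ points and intervals. The answer is constant on each final piece, so $(2m^2+1)^q\ge2^{\Omega(\log^3n)}$. □

With $m$ polynomial in $n$, this requires $\Omega(\log^2n)$ rounds. For difference constraints $y_v-y_u\le c_j$, repeated squaring of the distance matrix needs only $O(\log n)$ such rounds.

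## 6 An Example

The mechanism in (6) is visible in a model with three goods. Crude is bought by activity PCR and refined by one of three processes, RF2, RF3 and RF4. Activity GEN burns the fuel to make electricity, and IMP imports electricity instead. Two yields change with $\theta\in[0,0.8]$, as shown in figure 1.

**Figure 1: A Conversion Model with Two Changing Yields**

| | PCR | RF2 | RF3 | RF4 | GEN | IMP | |
|---|---|---|---|---|---|---|---|
| cost | 1 | 4 | 12 | 24 | 0 | 1.002 | min |
| crude | $1-\theta$ | $-1$ | $-1$ | $-1$ | | | $\ge0$ |
| fuel | | 4 | 9 | 16 | $-1$ | | $\ge0$ |
| electricity | | | | | $1+\theta$ | 1 | $\ge1$ |

A unit of crude costs $p=1/(1-\theta)$. Process RF$q$ has yield $q^2$ and cost $2q(q-1)$. Since $1+\theta=(2p-1)/p$, a unit of electricity made through RF$q$ costs

$$\frac{p+2q(q-1)}{q^2(1+\theta)}=1+\frac{(p-q)^2}{q^2(2p-1)} .$$

Each process reaches the same least cost, 1, at a different value of $\theta$. Figure 2 compares the cheapest process with the import price.

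**Figure 2: The Import Leaves and Returns**

| $\theta$ | $0$ | $1/2$ | $3/5$ | $2/3$ | $5/7$ | $3/4$ | $4/5$ |
|---|---|---|---|---|---|---|---|
| $p$ | 1 | 2 | 2.5 | 3 | 3.5 | 4 | 5 |
| least generation cost minus 1 | $1/4$ | 0 | $1/144$ | 0 | $1/384$ | 0 | $1/144$ |
| supply used | IMP | RF2 | IMP | RF3 | IMP | RF4 | IMP |

At each of the four values marked IMP, importing one unit is the unique primal optimum, so the optimal partition is the same. That partition is lost and regained three times.

The three refining processes play the part of the bridge. Lemma 1 replaces them by a network with far more relevant paths than arcs, and Lemma 3 repeats the whole pattern inside each dip of the cost curve.

## 7 Concluding Comments

The ranges in [9] describe an interval next to the current data. Theorem 1 shows that a complete list of the intervals on which the same conclusions hold can have superpolynomial length. This happens without capacities, with positive costs, and with only two changing yields. Theorem 2 shows that, for conversion models, the length is always quasi-polynomial.

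The assumption $b\ge0$ matters to the upper bound. Negative right-hand sides can express capacities, and parametric minimum cost flows already have exponentially many breakpoints [3, 17].

We have matched the exponents only up to a constant factor, and we have not bounded the number of digits in the data of Theorem 1. The results also do not show that the first interval is hard to find. We leave open whether its endpoint can be computed in polynomial time for conversion models.
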